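\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{coro}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\LP}{\mathcal{LP}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}
\title{\bf Natural exponential families stable under the action of the linear group}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\small{\bf Abstract} The linear group acts on natural exponential families (NEFs) by moving the graph of the cumulant function. This action carries quadratic families to cubic ones, and it underlies the conjugate priors of Hamza and Hassairi, but the image of a family need not exist. We determine the families to which it can be applied without restriction. On the real line, the largest stable class of steep NEFs is infinite dimensional. It is parametrized by entire functions $A-iB$ of the P\'olya class, through the formula $V(B/A)=(AB'-A'B)/A^3$ for the variance function. All its distributions are extended generalized gamma convolutions. On $\R^n$ with $n\ge2$, all the images of a NEF exist if and only if the graph of its cumulant function lies on an elliptic paraboloid or on an ellipsoid.}

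\medskip
\noindent{\small{\it Keywords:} natural exponential family, variance function, reciprocity, infinite divisibility, Pick function, Laguerre--P\'olya class.}

\section{Introduction and preliminaries}

We begin with some standard material on exponential families, for which we follow \cite{Lec}. Denote by $\mathcal M(\R^n)$ the set of positive measures $\mu$, not carried by an affine hyperplane, whose Laplace transform is finite on a set with nonempty interior $\Theta(\mu)$. The cumulant function
$$k_\mu(\theta)=\ln\int e^{\langle\theta,x\rangle}\mu(dx),\qquad\theta\in\Theta(\mu),$$
is real analytic, with positive definite Hessian. The probabilities $e^{\langle\theta,x\rangle-k_\mu(\theta)}\mu(dx)$ form the natural exponential family (NEF) $F=F(\mu)$. Its domain of the means is $M_F=k'_\mu(\Theta(\mu))$, and its variance function is defined by $V_F(k'_\mu(\theta))=k''_\mu(\theta)$. A change of generating measure translates the graph of $k_\mu$, and any open piece of this graph determines $F$. The family is infinitely divisible when $pk_\mu$ is a cumulant function for every $p>0$.

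A real NEF is steep when $|k'_\mu|$ tends to infinity at each finite endpoint of $\Theta(\mu)$. This holds if and only if $M_F$ is the interior of the convex hull of the support \cite[Theorem 9.2]{BN}, which is the standing assumption, called regularity, in \cite{HH}. We will use two classical facts in dimension one. The first is Landau's theorem \cite[Chapter II]{W}, and the second is a form of the L\'evy--Khintchine theorem \cite{Lec}.

\begin{itemize}
\item[(L)] Let $k$ be real analytic on an open interval $\Theta$, and equal to $k_\mu$ on some open subinterval. Then $\Theta\subset\Theta(\mu)$ and $k=k_\mu$ on $\Theta$.
\item[(D)] A function $k$ on an open interval $\Theta$ is the restriction of an infinitely divisible cumulant function if and only if $k''$ is the Laplace transform of a nonzero positive measure. In that case $k$ extends holomorphically to $\Theta+i\R$, and $\re k(\theta+iy)\le k(\theta)$.
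\end{itemize}

Morris \cite{Mo} classified the real NEFs with quadratic variance function, and Letac and Mora \cite{LM} those with cubic variance function. The two lists are linked by reciprocity, which exchanges the axes in the graph of the cumulant function. Hassairi \cite{Ha} extended reciprocity to an action of $GL(n+1,\R)$, which is the basis of the current work of Hassairi and Letac \cite{HL} on cubic families in $\R^n$. On the real line, the action is generated by the affine maps and by the transformations $T_\beta$ given by
\begin{equation}\label{Tb}
V_{T_\beta F}(m)=(1+\beta m)^3\,V_F\Big(\frac m{1+\beta m}\Big),\qquad 1+\beta m>0,\quad\frac m{1+\beta m}\in M_F .
\end{equation}
Hamza and Hassairi \cite{HH} attach to a steep NEF the sampling models $F^\beta=T_{-\beta}F$. They construct two conjugate families of priors for each model, and use them to characterize the cubic NEFs.

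These constructions meet a difficulty, which is pointed out in \cite[Sections 2 and 3]{HL}: the right side of (\ref{Tb}) need not be a variance function. For the Poisson family and $\beta=-1$ it is $m(1-m)^2$ on $(0,1)$, which is not in the list of \cite{LM}. The general existence results known to us rest on the Lagrange formula, or on the hitting times of a process which cannot jump over a level \cite{LM,BKKK,HL}. They cover only a part of the group. The two examples in which all the images are seen to exist are the parabola and the circle \cite[Examples 2.1 and 2.2]{HL}. This leaves open the question of the families on which the action is really defined.

Say that a class of real NEFs is {\it stable} if it contains the affine images of its members, and if, for each member $F$ and each $\beta$ for which the domain in (\ref{Tb}) is nonempty, $T_\beta F$ exists and belongs to the class. A union of stable classes is stable. Hence there is a largest stable class of steep NEFs, which we denote by $\K$. It is the largest class of steep families within which all the models $F^\beta$ of \cite{HH} are available.

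The purpose of this paper is to describe $\K$ and to solve the corresponding problem in $\R^n$. We prove in Theorem \ref{main} that $F$ is in $\K$ if and only if the graph of its cumulant function is an arc of a curve $t\mapsto(\int A\,dt,\int B\,dt)$, where $A-iB$ is an entire function of the P\'olya class subject to a simple condition at $\pm\infty$. This function is unique up to an affine change of $t$. In particular, every nonconstant polynomial with its zeros in the open lower half plane gives a stable class. No assumption is made on the form of the variance function: the entire function is produced by stability alone. We then prove in Theorem \ref{multi} that for $n\ge2$ only the Gaussian families and certain inverse Gaussian mixtures of Gaussian laws have all their images. That result needs neither steepness nor iteration of the action. Stable classes of real NEFs with members that are not steep are not classified here.

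The use of analytic continuation to decide whether a function is a variance function goes back to Bar-Lev, Bshouty and Enis \cite{BBE}. We also use the link between Pick functions and gamma convolutions found by Thorin and Bondesson \cite{Th,Bo}, and MacLane's method \cite{Mac} of approximating a Riemann surface by the surfaces of polynomials. The main new step is to assemble the continuations of the cumulant functions of all the images of $F$ into a single Riemann surface. The last section contains examples.

\section{Main results}

We use the geometric form of the action \cite[Section 2 and Theorem 3.3]{HL}. Let $\Gamma\subset\R^{n+1}$ be the graph of $k_\mu$. A matrix $g\in GL(n+1,\R)$ is {\it admissible} at $z\in\Gamma$ if $g\Gamma$ is, near $gz$, the graph of a convex analytic function $k^g$. Equivalently, the inverse image by $g$ of the upward vertical vector is transversal to $\Gamma$ at $z$ and points into the epigraph. The {\it image of $F$ by $g$ exists at $z$} if $k^g$ coincides, near the point in question, with a cumulant function. For $n=1$, the matrices
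$$\begin{pmatrix}c&0\\d&1\end{pmatrix}\ (c\ne0),\qquad\begin{pmatrix}1&0\\0&p\end{pmatrix}\ (p>0),\qquad\begin{pmatrix}1&-\beta\\0&1\end{pmatrix}$$
give respectively the affine images, the powers of convolution and $T_\beta$. A matrix with positive determinant is admissible at a point of slope $m$ if and only if it sends $(1,m)$ to a vector with positive first coordinate.

\begin{prop}\label{group}
Let $F$ belong to a stable class and let $g\in GL(2,\R)$ be admissible at $z$. Then the image of $F$ by $g$ exists at $z$ and belongs to the class. In particular, $F$ is infinitely divisible.
\end{prop}

\begin{proof}
After affine maps on both sides, we may assume that the tangent vector at $z$ is $(1,0)$ and that $g$ fixes it. Then $g=\left(\begin{smallmatrix}1&x\\0&p\end{smallmatrix}\right)$ with $p>0$. For $\beta=1-1/p$ and a suitable $x'$,
$$g=\begin{pmatrix}1&x'\\0&1\end{pmatrix}\begin{pmatrix}p&0\\-p&1\end{pmatrix}\begin{pmatrix}1&-\beta\\0&1\end{pmatrix}\begin{pmatrix}1&0\\1&1\end{pmatrix}.$$
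From right to left, the factors send the tangent vector to $(1,1)$, $(1/p,1)$, $(1,0)$ and $(1,0)$. So each factor is admissible, and each is an affine map or one of the transformations (\ref{Tb}).
\end{proof}

We now introduce the functions which will parametrize $\K$. Let $\HH$ be the open upper half plane. A {\it Pick function} is a holomorphic map from $\HH$ to $\HH$. The Laguerre--P\'olya class $\LP$ consists of the nonzero locally uniform limits of real polynomials with only real zeros. Its members have order at most two, and those without zeros are the functions $Ce^{-ut^2+vt}$ with $C,v$ real and $u\ge0$. The P\'olya class $\PP$ consists of the nonzero locally uniform limits of complex polynomials with no zero in $\HH$. We refer to \cite[Chapter VIII]{Le} and \cite[Section 7]{dB} for these classes.

We always write an entire function as $E=A-iB$, with $A$ and $B$ entire and real on $\R$. Let $\PP_0$ be the set of $E\in\PP$ without real zeros for which $A$ and $B$ are linearly independent. By the factorization theorem for $\PP$, these are the functions
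\begin{equation}\label{prod}
E(t)=C\,e^{-ut^2+vt-i\tau t}\prod_j\Big(1-\frac t{z_j}\Big)e^{t\re(1/z_j)},
\end{equation}
where $C\in\C\setminus\{0\}$, $u\ge0$, $\tau\ge0$, $v\in\R$, $\im z_j<0$, $\sum_j(1+|\im z_j|)|z_j|^{-2}<\infty$, and where $\tau>0$ if the product is empty. For such an $E$, the functions $A$ and $B$ have no common zero. On the real line $E=|E|e^{-i\phi}$, and the phase $\phi$ satisfies $\phi'>0$. We denote by $\EE$ the set of $E\in\PP_0$ such that

\begin{itemize}
\item[(S)] on each of the half lines $(-\infty,0)$ and $(0,\infty)$, either $\phi$ is unbounded or $|E|$ is not integrable.
\end{itemize}

Condition (S) is automatic when $\tau>0$ and when $E$ is a polynomial. The next proposition is a version of the Hermite--Biehler theorem.

\begin{prop}\label{HB}
Let $A$ and $B$ be linearly independent real entire functions without common zero. Then $A-iB\in\PP_0$ if and only if $A\in\LP$ and $B/A$ is a Pick function. In that case every nonzero real linear combination of $A$ and $B$ is in $\LP$.
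\end{prop}

\begin{proof}
Put $E^*(t)=\overline{E(\bar t)}=A(t)+iB(t)$. Suppose that $E$ is the limit of polynomials $E_N$ without zeros in $\HH$. Replacing $E_N(t)$ by $E_N(t+i/N)$, we may assume that $|E_N^*|<|E_N|$ in $\HH$. For real $b$, the real polynomial $e^{ib}E_N+e^{-ib}E_N^*$ then has only real zeros. In the limit, $A\cos b+B\sin b\in\LP$. Moreover $E^*/E$ is not constant and is bounded by $1$ in $\HH$. So $|E^*/E|<1$ there, which means that $\im(B/A)>0$.

Conversely, the Nevanlinna representation \cite[Chapter II]{Do} of the meromorphic Pick function $B/A$ is
$$\frac BA=c_0t+d+\sum_{j\ge1}c_j\Big(\frac1{x_j-t}-\frac{x_j}{1+x_j^2}\Big),\qquad c_j\ge0,\quad d\in\R,$$
where the $x_j$ are the zeros of $A$. Let $m_N$ be obtained by keeping the terms $j\le N$. Then $A(1-im_N)$ is the product of $A/\prod_{j\le N}(t-x_j)\in\LP$ and of a polynomial with no zero in $\HH$. It is therefore in $\PP$, and it converges locally uniformly to $A-iB$.
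\end{proof}

It follows that $\EE$ is preserved when $(A,B)$ is replaced by $g(A,B)$ with $\det g>0$, or by $(A(-t),-B(-t))$. We next associate exponential families to each element of $\EE$.

\begin{prop}\label{exist}
Let $E\in\EE$ and let $J$ be a component of $\{t\in\R;\ A(t)>0\}$. Let $P$ and $Q$ be real primitives of $A$ and $B$, let $\Theta=P(J)$, and let $\omega:\Theta\to J$ be the inverse of $P$. Put $k=Q\circ\omega$. Then $\omega$ and $k'$ extend to Pick functions, and $k$ is the cumulant function of a steep infinitely divisible NEF with parameter domain $\Theta$. This NEF, denoted by $F(E,J)$, has the variance function
\begin{equation}\label{var}
V\Big(\frac{B(t)}{A(t)}\Big)=\frac{A(t)B'(t)-A'(t)B(t)}{A(t)^3}=\frac{\phi'(t)}{|E(t)|\cos^3\phi(t)},\qquad t\in J.
\end{equation}
\end{prop}

\begin{proof}
Fix $t_0\in J$. Since $A\in\LP$, the function $P$ is a locally uniform limit of real polynomials $P_N$ with only real critical points. For large $N$, the local inverse $\omega_N$ of $P_N$ near $t_0$ is defined on a fixed disc centered at $P(t_0)$, and $\omega_N\to\omega$ on this disc. The critical values of $P_N$ are real, so $\omega_N$ continues analytically to $\HH$. It takes no real value there, because $P_N(\R)\subset\R$, and it is increasing near $P(t_0)$. Thus $\omega_N$ is a Pick function. By the theorems of Montel and Vitali, $\omega$ extends to a Pick function, and so does $k'=(B/A)\circ\omega$.

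As $k'$ is real and analytic on $\Theta$, its Nevanlinna measure $\eta$ is carried by $\R\setminus\Theta$. For some $\eta_0\ge0$ we have
\begin{equation}\label{thorin}
k''(\theta)=\eta_0+\int\frac{\eta(ds)}{(s-\theta)^2}=\eta_0+\int_\R e^{\theta x}\,|x|\,\kappa(x)\,dx,\qquad\theta\in\Theta,
\end{equation}
where $\kappa(x)$ is the integral of $e^{-sx}\eta(ds)$ over $s\ge\sup\Theta$ if $x>0$, and over $s\le\inf\Theta$ if $x<0$. By (D), $k$ is the restriction of an infinitely divisible cumulant function $k_\mu$.

At a finite endpoint of $J$ we have $A=0$ and $B\ne0$, so $|k'|\to\infty$. At an infinite endpoint of $J$ the phase is bounded, since $A=|E|\cos\phi$ stays positive, and so $|E|$ is not integrable by (S). Then either $\cos\phi\to0$ and $|k'|\to\infty$, or $\cos\phi$ has a positive limit and $|P|\to\infty$. Hence $|k'|\to\infty$ at each finite endpoint of $\Theta$. This shows that $\Theta(\mu)=\Theta$ and that $F(\mu)$ is steep. Formula (\ref{var}) follows by differentiating $k'\circ P=B/A$.
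\end{proof}

The converse requires three steps, which we state for curves. Write $e(\phi)=(\cos\phi,\sin\phi)$ and $e^\perp(\phi)=e(\phi+\pi/2)$, and extend the scalar product bilinearly to $\C^2$. Let $I$ be an open interval, and let $\gamma:I\to\R^2$ satisfy
$$\gamma'(\phi)=\rho(\phi)\,e(\phi),$$
with $\rho$ positive and real analytic. Put $\theta_a=\langle e(a),\gamma\rangle$ and $I^*=I+(-\pi/2,\pi/2)$. For $a\in I^*$, the function $\theta_a$ increases on $I_a=I\cap(a-\pi/2,a+\pi/2)$. Denote by $\Theta_a$ the image of $I_a$. In the frame $(e(a),e^\perp(a))$, the arc $\gamma(I_a)$ is the graph of a convex function $k_a$ on $\Theta_a$. We say that $\gamma$ is {\it divisible} if

\begin{itemize}
\item[(a)] every $k_a$, $a\in I^*$, is the restriction of an infinitely divisible cumulant function;
\item[(b)] $\rho$ is not integrable near any finite endpoint of $I$.
\end{itemize}

Let $\gamma$ be divisible. By (D), the map $Z_a(w)=w\,e(a)+k_a(w)\,e^\perp(a)$ is holomorphic on $\Theta_a+i\R$. Choose a smooth bijection $\sigma:I^*\to I$ with $\sigma'>0$ and $|\sigma(a)-a|<\pi/2$, taking the identity when $I=\R$. Set $c(a)=\theta_a(\sigma(a))\in\Theta_a$, and define
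$$S=I^*\times\R,\qquad Z(a,y)=Z_a\big(c(a)+iy\big),\qquad f_b=\langle e(b),Z\rangle\quad(b\in\R).$$
Then $Z(a,0)=\gamma(\sigma(a))$, and the inequality in (D) gives
\begin{equation}\label{ridge}
\re Z(a,y)=\gamma(\sigma(a))-s(a,y)\,e^\perp(a)\ \text{ with }\ s(a,y)\ge0,\qquad|Z(a,y)|\ge|y| .
\end{equation}
On the line $\ell_b=\{b\}\times\R$ we have $f_b=c(b)+iy$. We write $\iota(a,y)=(a,-y)$, so that $Z\circ\iota=\bar Z$, and we call $I^*\times\{0\}$ the real line of $S$.

\begin{prop}\label{surface}
There is a Riemann surface structure on $S$ for which $Z$ is a holomorphic immersion and $\iota$ is antiholomorphic. For $b\in I^*$, the function $f_b$ is a local coordinate at every point of $\ell_b$, and near $\ell_b$ the sign of $\re f_b-c(b)$ is that of $a-b$.
\end{prop}

\begin{proof}
Fix $(b,y_0)\in S$ and put $w_0=c(b)+iy_0$. Let $D$ be an open rectangle containing $w_0$, symmetric about the real axis and relatively compact in $\Theta_b+i\R$. For $a$ close to $b$, the point $\langle e(a),Z_b(w)\rangle$ lies in $\Theta_a+i\R$ for all $w\in D$, and
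\begin{equation}\label{compat}
Z_a\big(\langle e(a),Z_b(w)\rangle\big)=Z_b(w),\qquad w\in D .
\end{equation}
Indeed, for real $w\in D$ the point $Z_b(w)$ is on the arc $\gamma(I_a)$, and the identity theorem applies. Consider
$$H(a,w)=\big\langle e(a),\re Z_b(w)-\gamma(\sigma(a))\big\rangle .$$
We have $H(b,w)=\re w-c(b)$ and, by (\ref{ridge}),
$$\partial_aH(b,w_0)=-s(b,y_0)-\rho(\sigma(b))\,\sigma'(b)\cos(\sigma(b)-b)<0 .$$
So near $(b,w_0)$ the equation $H=0$ has a unique solution $a(w)$. It is smooth, and $a(w)-b$ has the sign of $\re w-c(b)$. Put $y(w)=\langle e(a(w)),\im Z_b(w)\rangle$. By (\ref{compat}),
$$Z(a(w),y(w))=Z_b(w),\qquad\text{hence}\qquad f_b(a(w),y(w))=w .$$
The continuous map $w\mapsto(a(w),y(w))$ is thus injective. By invariance of domain it is a homeomorphism onto a neighborhood of $(b,y_0)$, with inverse $f_b$. We take these maps $f_b$ as charts. In each of them $Z$ is the holomorphic immersion $Z_b$. Every chart is a linear function of $Z$, so the changes of charts are holomorphic. In the charts at $(b,y_0)$ and $(b,-y_0)$, the map $\iota$ is $w\mapsto\bar w$.
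\end{proof}

Call $b\in\R$ {\it generic} if $b+\pi\Z$ contains no endpoint of $I^*$. The lines $\ell_{b+j\pi}$, for the integers $j$ with $b+j\pi\in I^*$, cut $S$ into open {\it pieces}. There is at least one such line, since $I^*$ has length greater than $\pi$. Note that $f_{b+\pi}=-f_b$.

\begin{prop}\label{pieces}
Let $b$ be generic. Then $f_b$ is proper on the closure of each piece, and all its critical points are on the real line of $S$.
\end{prop}

\begin{proof}
By Proposition \ref{surface}, there is no critical point on the lines $\ell_{b+j\pi}$. Let $R$ be a piece. After adding a multiple of $\pi$ to $b$, we are in one of the following cases:

\smallskip
(i) $R=(b,b+\pi)\times\R$, with $b$ and $b+\pi$ in $I^*$;

(ii) $R=(b,\sup I^*)\times\R$, with $b\in I^*$ and $\sup I^*<b+\pi$;

(iii) $R=(\inf I^*,b)\times\R$, with $b\in I^*$ and $\inf I^*>b-\pi$.
\smallskip

\noindent Case (iii) is treated as case (ii), with the inequalities reversed. In cases (i) and (ii), formula (\ref{ridge}) gives
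\begin{equation}\label{lower}
\re f_b(a,y)=\theta_b(\sigma(a))+s(a,y)\sin(a-b)\ge\theta_b(\sigma(a))\qquad\text{on }\bar R .
\end{equation}
In case (ii) we have $\sup I<b+\pi/2$, so $\cos(\phi-b)$ has a positive lower bound on $[\sigma(b),\sup I)$. By (b), $\theta_b(\sigma(a))$ increases from $c(b)$ to $+\infty$. In both cases, therefore, $\re f_b$ is bounded below on $\bar R$. Moreover, by (\ref{ridge}) and (\ref{lower}), the map $Z$ is proper on $\bar R$.

The surface $R$ is simply connected and carries a nonconstant holomorphic function with real part bounded below. So there is a conformal map of $R$ onto the unit disc. By reflection, it extends to an embedding of $\bar R$ which sends each boundary line onto an open arc of the unit circle. Let $K$ be the rest of the circle. It consists of two closed arcs in case (i) and of one in case (ii).

We claim that these arcs are points. View $Z$ as a function on the disc. Since $Z$ is proper on $\bar R$, we have $|Z|\to\infty$ at each point of $K$. By Fatou's theorem, $f_b$ has finite nontangential limits almost everywhere. Hence $1/f_{b+\pi/2}$ has the nontangential limit $0$ at almost every point of $K$. The Lusin--Privalov theorem \cite[Chapter 8]{CL} states that a meromorphic function in the disc with nontangential limit $0$ on a set of positive measure vanishes identically. So $K$ has measure zero, which proves the claim.

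In case (ii), we can now identify $\bar R$ with the half plane $\{\re z\ge0\}$. The harmonic function $\re f_b-c(b)$ is nonnegative and vanishes on the boundary, so it is a positive multiple of $\re z$. Thus $f_b$ is affine in $z$. It is proper and has no critical point.

In case (i), we identify $\bar R$ with the strip $\{0\le\re z\le\pi\}$. The involution $\iota$ preserves each side, so after a vertical translation it is $z\mapsto\bar z$. The function $\re f_b$ is constant on each side. Subtracting an affine function of $\re z$, we get a harmonic function which is bounded below and vanishes on both sides. By the Herglotz representation, it is a nonnegative combination of the two functions $e^{\pm\im z}\sin(\re z)$. The coefficients are equal by symmetry. Therefore
$$f_b=\alpha_0+\alpha_1z+\alpha_2\sin z,\qquad\alpha_0,\alpha_1,\alpha_2\in\R .$$
Since $\sigma(b)<b+\pi/2<\sigma(b+\pi)$, there is a real point of $R$ at which the tangent to $\gamma$ is orthogonal to $e(b)$. It is a critical point of $f_b$. As $f_b$ is not constant, it follows that $\alpha_2\ne0$, and so $f_b$ is proper. Finally, $\cos z$ is injective on the open strip, so $\alpha_1+\alpha_2\cos z$ has no other zero.
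\end{proof}

\begin{prop}\label{unif}
Let $\gamma$ be divisible. There is a biholomorphic map $U:S\to\C$ with $U\circ\iota=\bar U$, sending $\{y>0\}$ onto $\HH$, such that $(A,B)=(Z\circ U^{-1})'$ satisfies $A-iB\in\EE$. The tangent angle of $\gamma$ at $Z(U^{-1}(t))$, $t\in\R$, is a phase of $A-iB$.
\end{prop}

\begin{proof}
Fix a generic $b\in I^*$, and put $f=f_b$ and $x_0=(b,0)$. For $N\ge1$, let $S^N$ be the part of $S$ where $|a-b|\le N\pi$. It has at most two boundary lines. Each is mapped by $f$ bijectively onto a vertical line, and near it $f(S^N)$ lies on one side of this line. Attach to $S^N$, by means of $f$, the half plane lying on the other side. We obtain a Riemann surface $S_N$, homeomorphic to the plane, to which $f$ and $\iota$ extend. By Proposition \ref{pieces}, $f:S_N\to\C$ is proper and its critical points are fixed by $\iota$.

The disc admits no proper holomorphic map to $\C$. So there is a unique biholomorphic map $U_N:S_N\to\C$ with $U_N(x_0)=0$ and $(dU_N/df)(x_0)=1$. By uniqueness, $U_N\circ\iota=\bar U_N$. The proper map $P_N=f\circ U_N^{-1}$ is a real polynomial, and
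$$P_N'(t)=\prod_j(1-t/x_{N,j}),\qquad x_{N,j}\in\R .$$
By Koebe's distortion theorem, a subsequence of $(U_N)$ converges locally uniformly on $S$ to an injective holomorphic map $U$. Along it, $P_N$ converges near $0$, so the sums $\sum_jx_{N,j}^{-1}$ and $\sum_jx_{N,j}^{-2}$ are bounded. The inequality $|(1-w)e^w|\le e^{|w|^2/2}$ then gives $|P'_N(t)|\le e^{C(|t|+|t|^2)}$, with $C$ independent of $N$. By Vitali's theorem, $P_N$ converges locally uniformly on $\C$ to an entire function $P$. We have $P'\in\LP$ and $f=P\circ U$.

Let us show that $U$ is onto. Otherwise the simply connected domain $U(S)$ has uncountably many boundary points, and we can choose one, $t_0$, with $P'(t_0)\ne0$. Using $P$ as a coordinate near $t_0$, join a point of $U(S)$ to $t_0$ by a segment along which $\re P$ is strictly monotone. Follow this segment until it first leaves $U(S)$, and pull it back to $S$. We get a path which leaves every compact set, and along which $f$ is bounded and $\re f$ is strictly monotone. Since $f$ is proper on each $S^N$, the coordinate $a$ is unbounded on the path, say from above. For all large $j$, the path therefore reaches $\ell_{b+j\pi}$ from the side $a<b+j\pi$. By Proposition \ref{surface}, $(-1)^j\re f$ is then increasing along the path. This cannot hold for two consecutive values of $j$.

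Thus $U$ is biholomorphic and $U\circ\iota=\bar U$. By the normalization at $x_0$, it sends $\{y>0\}$ onto $\HH$ and is increasing on the real line. The real entire functions $A$ and $B$ have no common zero, because $Z$ is an immersion. For real $t$, the vector $(A(t),B(t))$ is a positive multiple of $e(\phi(t))$, where $\phi:\R\to I$ is a bijection with $\phi'>0$. In particular $A$ and $B$ are linearly independent.

A point at which $B/A$ is real or infinite is a critical point of some $f_{b'}$. Suppose that such a point lies off the real line. Since $B/A$ is an open map, and only finitely many $b'$ modulo $\pi$ are not generic, we can then find one for which $b'$ is generic. This contradicts Proposition \ref{pieces}. So $B/A$ takes no real or infinite value in $\HH$. Being increasing on $\R$ between its poles, it is a Pick function.

Write $e^{ib}(A-iB)=A_b-iB_b$. Then $A_b=P'\in\LP$, and $B_b/A_b$ is a Pick function. Proposition \ref{HB} gives $A-iB\in\PP_0$. Finally $|A-iB|\,dt=\rho\,d\phi$, so (S) follows from (b).
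\end{proof}

We can now describe the class $\K$.

\begin{theorem}\label{main}
A real NEF $F$ belongs to $\K$ if and only if $F=F(E,J)$ for some $E\in\EE$ and some component $J$ of $\{A>0\}$. That is, $\K$ consists of the families with variance function {\rm(\ref{var})}, where $E$ is given by {\rm(\ref{prod})} and satisfies {\rm(S)}. The function $E$ is determined by $F$ up to the changes $E(t)\mapsto cE(ct+d)$, with $c>0$ and $d\in\R$.
\end{theorem}

\begin{proof}
The families $F(E,J)$ are steep by Proposition \ref{exist}. Let $g$ have positive determinant and be admissible at the point of parameter $t_0\in J$. The pair $(\tilde A,\tilde B)=g(A,B)$ defines an element $\tilde E$ of $\EE$ with $\tilde A(t_0)>0$. The image of $F(E,J)$ by $g$ is then $F(\tilde E,\tilde J)$, where $\tilde J$ is the component of $\{\tilde A>0\}$ containing $t_0$. The image by $x\mapsto-x$ corresponds to the pair $(A(-t),-B(-t))$. So these families form a stable class, and they belong to $\K$.

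Conversely, let $F\in\K$. Parametrized by $\phi=\arctan m$, the graph of its cumulant function satisfies $\gamma'=\rho\,e$ with
\begin{equation}\label{rho}
\rho(\phi)=\frac1{V_F(\tan\phi)\cos^3\phi}.
\end{equation}
Let $I$ be the largest open interval containing $\arctan M_F$ to which $\rho$ extends as a positive real analytic function, and extend $\gamma$ to $I$. Call $a\in I^*$ good if $k_a$ coincides, on some open interval, with the cumulant function of a measure $\mu_a$ which generates a member of $\K$. For such an $a$, (L) gives $\Theta_a\subset\Theta(\mu_a)$, and the maximality of $I$ gives $\Theta_a=\Theta(\mu_a)$.

The direction $0$ is good. If $a$ is good and $I_a\cap I_{a'}\ne\emptyset$, the rotation from the frame $a$ to the frame $a'$ is admissible at the common points, so $a'$ is good by Proposition \ref{group}. As $I^*$ is connected, every $a\in I^*$ is good. Proposition \ref{group} then gives (a). If $a=\sup I$ is finite, $k'_a$ tends to $0$ at the right endpoint of $\Theta_a$. By steepness this endpoint is $+\infty$, so $\rho$ is not integrable near $\sup I$. The same holds for $\inf I$, which gives (b). Thus $\gamma$ is divisible. Proposition \ref{unif} provides $E\in\EE$ such that $F=F(E,J)$, with $J=\{t;\ \phi(t)\in I_0\}$.

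For uniqueness, suppose also that $F=F(E_1,J_1)$. Let $Y$ be the primitive of $(A_1,B_1)$ which parametrizes the graph $\gamma(I_0)$ on $J_1$. The curve $Y|_\R$, parametrized by the phase of $E_1$, is an analytic continuation of this graph. By (S) it has no further continuation, so it is $\gamma$. For $a\in I^*$, apply Proposition \ref{exist} to $e^{ia}E_1$. We get a holomorphic function $\omega_a$ on $\Theta_a+i\R$ such that $Y\circ\omega_a=Z_a$ and $\im\omega_a(w)$ has the sign of $\im w$. Put $T(a,y)=\omega_a(c(a)+iy)$. As in (\ref{compat}), the identity theorem gives $\omega_a(\langle e(a),Z_b(w)\rangle)=\omega_b(w)$ for $w\in D$ and $a$ near $b$. So $T$ is equal to $\omega_b$ in the chart $f_b$, and $T$ is holomorphic on $S$. The function $T\circ U^{-1}$ is entire, real on $\R$, and is a Pick function. It is therefore $ct+d$ with $c>0$. Differentiating $Z\circ U^{-1}(t)=Y(ct+d)$ gives $E(t)=cE_1(ct+d)$.
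\end{proof}

Recall that an infinitely divisible law is an extended generalized gamma convolution when it has a L\'evy density $h$ such that $xh(x)$ and $xh(-x)$ are completely monotone on $(0,\infty)$ \cite{Th,Bo}.

\begin{coro}
{\rm i)} Every distribution in a family of $\K$ is an extended generalized gamma convolution. In particular, it is self-decomposable.

{\rm ii)} Up to affine maps, the only members of $\K$ with a rational variance function are the Gaussian and the inverse Gaussian families.
\end{coro}

\begin{proof}
i) By (\ref{thorin}), the distribution of parameter $\theta$ has the L\'evy density $e^{\theta x}\kappa(x)/|x|$, which has the required form.

ii) If $V_F$ is rational, the function (\ref{rho}) is meromorphic and satisfies $\rho(\phi+\pi)=-\rho(\phi)$. So $I$ has length at most $\pi$, and $I\subset(b-\pi/2,b+\pi/2)$ for some $b$. Write $e^{ib}E=A_b-iB_b$. The function $A_b\in\LP$ has no zero, so $A_b=Ce^{-ut^2+vt}$. The Pick function $B_b/A_b$ is entire, hence affine. The phase being bounded, (S) forces $u=v=0$. Thus $\gamma$ is a parabola, and $F$ is Gaussian or inverse Gaussian according as the axis is vertical or not. Conversely, these families come from polynomials $E$ of degree one.
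\end{proof}

The passage to higher dimensions rests on the case of closed curves.

\begin{prop}\label{ellipse}
A divisible curve $\gamma:\R\to\R^2$ with period $2\pi$ is an ellipse.
\end{prop}

\begin{proof}
Here $\sigma$ is the identity. The map $(a,y)\mapsto(a+2\pi,y)$ preserves $Z$. It is therefore a conformal automorphism of $S$, which has no fixed point and commutes with $\iota$. In the coordinate $t=U$ it is a real translation, by $2\pi$ after rescaling $t$. So $A$ has period $2\pi$, with two simple zeros $x_1$ and $x_2$ in each period. Since $A\in\LP$, its quotient by
$$\sin\frac{t-x_1}2\,\sin\frac{t-x_2}2$$
is a real entire function of finite order without zeros. The quotient is periodic, hence constant. Thus $A$ is a trigonometric polynomial of degree one. Its constant term vanishes because its primitive is periodic. The same applies to $B$, which is in $\LP$ by Proposition \ref{HB}. So $\gamma$ is an affine image of a circle.
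\end{proof}

\begin{theorem}\label{multi}
Let $n\ge2$ and let $F=F(\mu)$ be a NEF on $\R^n$. The following are equivalent.
\begin{enumerate}
\item For every $g\in GL(n+1,\R)$, the image of $F$ by $g$ exists at each point where $g$ is admissible.
\item The graph of $k_\mu$ lies on an elliptic paraboloid or on an ellipsoid.
\item $k_\mu=q$ or $k_\mu=l-\sqrt{-q}$, where $l$ is affine and $q$ is a convex polynomial of degree at most two.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $k''_\mu$ is positive definite, statement 2 means that a convex polynomial $Q(\theta,y)$ of degree two vanishes on the graph. If $Q$ has no term in $y^2$, then by convexity it has no term in $y\theta_i$, and $k_\mu$ is a polynomial of degree two. Otherwise, up to a positive factor, $Q=(y-l(\theta))^2+q(\theta)$ with $q$ convex, and $k_\mu=l-\sqrt{-q}$. These steps can be reversed, so 2 and 3 are equivalent.

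Statement 2 is invariant under linear maps. Hence it implies that every $k^g$ has one of the forms in 3. For $s>0$, the function $e^{sq}$ is the Laplace transform of a positive multiple of a Gaussian law, possibly degenerate. Moreover
$$e^{-\sqrt{-q}}=\int_0^\infty e^{sq}\,\frac{e^{-1/(4s)}}{2\sqrt\pi\,s^{3/2}}\,ds\qquad\text{on }\{q<0\}.$$
So $k^g$ is a cumulant function, and 2 implies 1.

Suppose now that 1 holds, and fix a point of $\Theta(\mu)$. After a change of generating measure and an affine map, this point is $0$ and
$$k_\mu(\theta)=\tfrac12|\theta|^2+C(\theta)+O(|\theta|^4),$$
where $C$ is a cubic form. Let $L$ be a two dimensional subspace of $\R^n$. For small $\varepsilon>0$, the set $\{\theta\in L;\ k_\mu(\theta)=\varepsilon^2/2\}$ is a closed analytic curve with positive curvature. Identify $L$ with $\R^2$, and parametrize this curve by its tangent angle as $\gamma:\R\to L$.

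We claim that $\gamma$ is divisible. Fix $a\in\R$ and $p>0$. At the point $z=(\gamma(a),\varepsilon^2/2)$, the vector $(e^\perp(a),0)$ is transversal to the graph of $k_\mu$ and points into the epigraph. Choose $g$ sending $(e(a),0)$ to the first basis vector of $\R^{n+1}$, and $(e^\perp(a),0)$ to $p$ times the last one. Then $g$ is admissible at $z$. Consider the line parallel to the first axis through the projection of $gz$. Up to translations, the restriction of $k^g$ to this line is $pk_a$. Now the restriction of a cumulant function to a line is the cumulant function of a projection of a tilted measure. So $pk_a$ is locally a real cumulant function, and by (L) it is one on the whole of $\Theta_a$. As $p$ is arbitrary, (a) holds, while (b) is void. By Proposition \ref{ellipse}, $\gamma$ is an ellipse.

In polar coordinates, the ellipse $\gamma/\varepsilon$ is given by
$$r(\xi)=1-\varepsilon C(\xi)+O(\varepsilon^2),\qquad\xi\in L,\quad|\xi|=1 .$$
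It tends to the unit circle. So it has an equation $|x|^2-1+R_\varepsilon(x)=0$, where $R_\varepsilon$ tends to $0$ in a fixed complement of $|x|^2-1$ in the space of polynomials of degree at most two. The maximum on the unit circle is a norm on this complement. Substituting $x=r(\xi)\xi$, we get
$$R_\varepsilon(\xi)=2\varepsilon C(\xi)+O(\varepsilon^2)+O(\varepsilon\|R_\varepsilon\|).$$
Hence $\|R_\varepsilon\|=O(\varepsilon)$, and $R_\varepsilon/\varepsilon\to2C$ on the circle. Thus $C$ is, on the circle, a trigonometric polynomial of degree at most two. Since $C(-\xi)=-C(\xi)$, it is linear in $\xi$. Therefore $|\theta|^2$ divides the restriction of $C$ to every plane $L$. Each complex zero of $\sum\theta_i^2$ lies in the complexification of such a plane, so $|\theta|^2$ divides $C$.

We have shown that, at every point, the trace free part of $k'''_\mu$ with respect to $k''_\mu$ vanishes. Up to a nonzero factor, this is the Fubini--Pick cubic form of the graph. The theorem of Maschke, Pick and Berwald \cite[Chapter II]{NS} states that, for $n\ge2$, a connected nondegenerate hypersurface of $\R^{n+1}$ whose cubic form vanishes lies on a quadric. By strict convexity, the quadric is an elliptic paraboloid, an ellipsoid or a hyperboloid of two sheets.

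In the last case, some $k^g$ is a translate of $\sqrt{1+|\theta|^2}$. Restricting to a line and using (L), we find that $\exp\sqrt{c+s^2}$, for some $c>0$, is a Laplace transform on the whole real line. It would then be entire, whereas it has branch points at $s=\pm i\sqrt c$. This proves 2.
\end{proof}

The families in Theorem \ref{multi} are thus the Gaussian families, the multivariate normal inverse Gaussian families, which correspond to the ellipsoids, and the images of the Gaussian families by the group, which correspond to the paraboloids with nonvertical axis.

\section{Examples}

We illustrate Theorem \ref{main} with the simplest functions (\ref{prod}). For each $F(E,J)$, the model $F^\beta$ of \cite{HH} is obtained by replacing $(A,B)$ by $(A+\beta B,B)$.

Take first $E(t)=(1-it)^N$, whose phase is $N\arctan t$. On the component of $\{A>0\}$ containing $0$, formula (\ref{var}) gives
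$$V(m)=N(1+m^2)^{3/2}\cos^{N+2}\Big(\frac{\arctan m}N\Big),\qquad m\in\R .$$
For $N=1$ this is the Gaussian family, and the models $F^\beta$, $\beta\ne0$, are inverse Gaussian. This is the orbit used as an example in \cite{HH}. For $N=2$ the curve is $(t-t^3/3,\,t^2)$, and
$$V(m)=\tfrac12\sqrt{1+m^2}\,\big(1+\sqrt{1+m^2}\,\big)^2 .$$
Replacing $E$ by $iE$ gives $A=2t$ and $B=t^2-1$, so that $k(\theta)=\theta^{3/2}/3-\theta^{1/2}$ for $\theta>0$. This member of the orbit is generated by the convolution of two stable laws, of indices $3/2$ and $1/2$.

Take next $E(t)=\exp(-ut^2+vt-it)$, with $u\ge0$ and $v\in\R$. We obtain that
$$V(m)=(1+m^2)^{3/2}\exp\big(u\arctan^2m-v\arctan m\big),\qquad m\in\R,$$
is the variance function of a member of $\K$. For $u=v=0$ the curve is a circle, and the family is normal inverse Gaussian. For $u=0$ and $v\ne0$ the curve is a logarithmic spiral. Its image by a rotation is a homothetic copy, so the corresponding families differ only by an affine map and a power of convolution.

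Take finally $E(t)=e^t(1-it)$, which is in $\PP_0$ but does not satisfy (S). Here $k(\theta)=\theta\ln\theta-\theta$ and $V(m)=e^{-m}$ on $\R$, and the family is steep. Condition (S) was not used in the proof of (\ref{thorin}), so all the images of this family exist. However, the function $\rho(\phi)=e^{\tan\phi}/\cos^3\phi$ is integrable near $-\pi/2$ and has no analytic continuation beyond this point. Condition (b) fails, and the family is not in $\K$, because some of its images are not steep. The steepness required in the definition of $\K$ is therefore a real restriction.

\end{document}
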